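# Sharp Limits of Recursively Averaged 3D Source Seeking in Nonsmooth Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the smoothness assumption behind the 3D source seeker of Abdelgalil and Taha can be relaxed. The vehicle yaws at frequency $\omega$, rolls with amplitude proportional to $\alpha\sqrt\omega$, and uses a fast filter. The signal field is static, locally Lipschitz, radially unbounded and gradient dominated. As $\omega\to\infty$, the guaranteed signal deficit is zero for $C^1$ fields, $O(\alpha\log(1/\alpha))$ for minima of two $C^1$ fields, and $O(\alpha^{2/3})$ in general. Both orders are sharp as $\alpha\to0$, the second for nonconcave fields that depend on $\alpha$. For every fixed $\alpha>0$, a single crease in a strongly concave field can carry the vehicle away from the source.

## I. Introduction

Averaging replaces a rapidly oscillating system by a simpler one with nearly the same trajectories [2]. When the oscillation is also large, the simpler system contains Lie brackets, as Kurzweil and Jarník showed [3]. Together with the notion of practical stability [4], this became a standard way to analyze extremum seeking [5], [6], including the planar constant-speed seeker of Scheinker and Krstić [7].

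A bracket differentiates the objective, but the feedback laws only evaluate it. Several authors have therefore studied nonsmooth problems. Scheinker and Krstić allowed an isolated singularity [8]. Suttner treated locally Lipschitz objectives with random dither directions [9]. Abdelfattah, Eisa and Stechlinski developed second order averaging for piecewise analytic systems [10]. Williams designed quasi-periodic dithers whose average is exactly the gradient of a smoothed objective [11].

Abdelgalil and Taha [1] brought the planar seeker to three dimensions by turning its plane of motion on the intermediate time scale $\sqrt\omega\,t$. Averaging twice, they proved practical stability for $C^2$ fields and every roll gain $\alpha>0$. A companion design assumes a $C^3$ field [12]. In [1], the distance drifted during one turn of the plane has the same order as the radius of the yaw circle. A smooth field looks affine at that scale, but a crease does not. To our knowledge, the nonsmooth results above do not address this situation.

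In this paper, we show that the second averaging step then fails, and we find the order of the resulting error. Under Assumption 3.1 below, with bounded Lipschitz and gradient dominance constants and small $\alpha$, the results are as follows.

| Signal field | Worst-case deficit as $\omega\to\infty$ | Theorems |
|---|---|---|
| $C^1$ | $0$ | 3.1 |
| Minimum of two $C^1$ fields | $\Theta(\alpha\log(1/\alpha))$ | 3.1, 4.1 |
| Locally Lipschitz | $\Theta(\alpha^{2/3})$ | 3.1, 5.1 |

Among bounded gains $\alpha(\omega)$ with $\alpha\sqrt\omega\to\infty$, the algorithm works for all these fields exactly when $\alpha\to0$. Thus the time scale used in [1] is the threshold.

We borrow the rotating frame from [1] and the use of the divergence theorem for a circling sensor from Suttner and Krstić [13]. The idea that a dense set of search directions detects Clarke nonstationarity is familiar from direct search [14]. The drift in our examples is a ratchet effect, in the sense used in physics [15].

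## II. Averaging over One Yaw Period

Consider the closed loop of [1], with position $p\in\mathbb R^3$, attitude $R\in\mathrm{SO}(3)$, and a locally Lipschitz field $c$:

$$\dot p=\sqrt{2\omega}\,Re_1,\qquad \dot R=R(\Omega_\parallel\hat e_1+\Omega_\perp\hat e_3),\qquad \mu\dot z=c(p)-z,$$

$$\Omega_\perp=\omega-\dot z,\qquad \Omega_\parallel=2\alpha\sqrt{2\omega}\,\sin(\omega t-z+\pi/4).\tag{1}$$

Here $\hat v$ is the matrix of the cross product with $v$. Define

$$r=\sqrt{2/\omega},\qquad \beta=2\alpha,\qquad \nu=\beta/r,\qquad \theta=\omega t-z-\pi/4 .$$

Throughout, $0<\mu\le r^3$, and both $\alpha$ and the initial value of $|z-c(p)|$ are bounded.

For a frame $S=[a,b,n]\in\mathrm{SO}(3)$, let $P=I-nn^\top$ and $\zeta(\theta)=\sin\theta\,a-\cos\theta\,b$. For an $L$-Lipschitz function $h$, let $\bar h(y,S)$ be its mean over the unit disc with center $y$ and normal $n$, and put

$$G_h(y,S)=\frac1\pi\int_0^{2\pi}h(y+\zeta)\,\zeta\,d\theta .$$

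By the divergence theorem, $G_h$ is the gradient of $\bar h(\cdot,S)$ along the plane of the disc. The formula shows that $G_h$ is $O(L)$-Lipschitz in $(y,S)$ and continuous in $h$ under locally uniform convergence. It is unchanged when $b$ and $n$ are reversed. Write $c_r(y)=c(ry)/r$.

**Lemma 2.1.** *After an initial layer of duration $O(r^2)$, there are Lipschitz curves $X=p+O(r)$ and $S=R\exp(-\theta\hat e_3)+O(r)$, with $S\in\mathrm{SO}(3)$, such that*

$$\dot X=G_{c_r}(X/r,S)+O(r),\qquad \dot S=S(\nu\hat e_1+\hat\varpi),\qquad \varpi=O(\alpha).\tag{2}$$

*Up to additive constants depending only on $\alpha$,*

$$\varpi_2=-\frac{2\alpha}{\pi}\int_0^{2\pi}c_r(X/r+\zeta)\cos2\theta\,d\theta+O(r),\qquad \varpi_3=O(r).\tag{3}$$

*The estimates depend on $c$ only through a Lipschitz constant near the trajectory.*

*Proof.* Since $|\dot p|=2/r$, the filter satisfies $\dot z=O(1/r)$ and $z=c(p)+O(r^2)$ after time $r^2$. Hence $\theta$ increases, $dz=O(r)\,d\theta$, and $dt=\frac{r^2}{2}(d\theta+dz)$.

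Let $\Sigma=R\exp(-\theta\hat e_3)$, $x=p+rRe_2$, $E=(\cos\theta,\sin\theta,0)^\top$ and $A=(1+\cos2\theta,\sin2\theta,0)^\top$. Equation (1) gives

$$dx=r\,\Sigma E\,dz+4\alpha\cos\theta\,\Sigma e_3\,dt,\qquad d\Sigma=\alpha r\,\Sigma\hat A\,(d\theta+dz).$$

Let $t_k$ be the successive times at which $\theta\in2\pi\mathbb Z$. On $[t_k,t_{k+1}]$ we have $x=x_k+O(r^2)$ and $\Sigma=\Sigma_k+O(r)$. Thus $z=c(x_k+r\zeta)+O(r^2)$, where $\zeta$ is formed from $\Sigma_k$. In particular, $z_{k+1}-z_k=O(r^2)$ and $t_{k+1}-t_k=\pi r^2+O(r^4)$.

Integrate the first term of $dx$ by parts, using $d(\Sigma_kE)=-\zeta\,d\theta$. The second term contributes $O(r^3)$. We obtain

$$x_{k+1}-x_k=\pi r^2G_{c_r}(x_k/r,\Sigma_k)+O(r^3).$$

Two terms of the Magnus expansion give $\Sigma_{k+1}=\Sigma_k\exp\hat\xi_k$, where

$$\xi_k=2\pi\alpha r\,e_1+\alpha r\int A\,dz+\alpha^2r^2\xi^0+O(\alpha r^3)$$

and $\xi^0$ is a fixed vector. Interpolate the $x_k$ linearly and the $\Sigma_k$ along these exponentials. This proves (2). Equation (3) follows from $A_3=0$ and $\int\sin2\theta\,dz=-2\int z\cos2\theta\,d\theta$. ∎

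We measure time from the first $t_k$. Choosing the initial state and time so that $z=c(p)$ and $\theta=0$ removes the layer, and $X(0)$ and $S(0)$ may then be prescribed freely. We call $a=Se_1$ the *roll axis*.

The rotation $Q=S\exp(-\nu t\hat e_1)$ satisfies $\dot Q=O(\alpha)$. Freezing it, and passing to $y=X/r$ and $\phi=\nu t+\text{const}$, leads to the *local system*

$$\beta y'=G_h\big(y,\,S_0\exp(\phi\hat e_1)\big),\qquad '=d/d\phi.\tag{4}$$

It has period $\pi$. We call a $\phi$-interval of that length a *half-turn*.

**Remark 1.** For $h(y)=g\cdot y$, the right side of (4) is $Pg$, with mean $\frac12(I+aa^\top)g$. This recovers the averaged system of [1]. For other $h$ and fixed $\alpha$, equation (4) has no small parameter to justify a second averaging.

## III. Practical Stability in Nonsmooth Fields

Let $\partial c$ be the Clarke gradient [16], and let $\sigma(p)$ be the least norm of an element of $\partial c(p)$. We use the assumption of [1] with its smoothness requirement weakened.

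**Assumption 3.1.** The field $c$ is locally Lipschitz, tends to $-\infty$ at infinity, and has a unique maximizer $p^*$. Its *deficit* $\Delta=c(p^*)-c$ satisfies $\Delta\le\kappa\sigma^2$.

Write $\mathcal K_\varepsilon=\{\Delta\le\varepsilon\}$.

- The set $\mathcal K_\varepsilon$ is *practically stable* if, for each $\eta>0$, there is $\eta'>0$ such that, for all large $\omega$, positions starting in $\mathcal K_{\varepsilon+\eta'}$ remain in $\mathcal K_{\varepsilon+\eta}$.
- It *attracts* $\mathcal K_D$ if, for each $\eta>0$, there is $T$ such that, for all large $\omega$, positions starting in $\mathcal K_D$ lie in $\mathcal K_{\varepsilon+\eta}$ after time $T$.

Both properties are uniform in the initial time, the attitude and $\mu\le r^3$. Our counterexamples hold for every such $\mu$, so they also exclude the singular practical stability of [1], [6].

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $c$ be $L$-Lipschitz on an open ball containing $\mathcal K_D$. Fix $\alpha>0$ and set*

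- *(a) $\sigma_0=0$ if $c\in C^1$;*
- *(b) $\sigma_0=12\sqrt{L\alpha\log(2+L/\alpha)}$ if $c$ is the minimum of two $C^1$ functions;*
- *(c) $\sigma_0=10(L^2\alpha)^{1/3}$ in general.*

*If $\varepsilon=\kappa\sigma_0^2<D$, then $\mathcal K_\varepsilon$ is practically stable and attracts $\mathcal K_D$.*

*If instead $\alpha=\alpha(\omega)\to0$ and $\alpha\sqrt\omega\to\infty$, then $\{p^*\}$ is practically stable and attracts every $\mathcal K_D$.*

*Proof.* Let $W=r\,\overline{c_r}(X/r,S)$, so that $W=c(p)+O(r)$. For small $\eta>0$, let $Z=\{\varepsilon+\eta/4\le\Delta\le D+\eta\}$. On this compact set, $\sigma>\sigma_0$.

We claim that there is $v>0$ such that, for large $\omega$, each half-turn starting in $Z$ increases $W$ by at least $v/\nu$. This suffices, because a half-turn lasts $\pi/\nu\to0$ and changes $X$ and $W$ by $O(1/\nu)$. Indeed, a solution from $\mathcal K_D$ then stays in $\mathcal K_{D+\eta}$ and reaches $\mathcal K_{\varepsilon+\eta/2}$ within time $\pi(D+1)/v$. From that set, it cannot leave $\mathcal K_{\varepsilon+\eta}$.

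*Step I: The plane meets every ascent direction.* Suppose that $h$ increases at rate at least $\delta$ along a unit vector $u$, throughout a ball containing the discs of a half-turn. The plane in (4) contains $u$ at some phase modulo $\pi$. Within $\delta/(4L)$ of that phase, it contains a unit vector within $\delta/(4L)$ of $u$. At those phases $|G_h|\ge\delta/2$, even if the frame is perturbed by $o(1)$. Therefore

$$\int|G_h|^2\,d\phi\ \ge\ \frac{\delta^3}{8L}\tag{5}$$

over the half-turn.

*Step II: General fields.* Translating the disc with velocity $G_{c_r}$ increases $W$ at rate $|G_{c_r}|^2$. The other terms of (2) move each point of the disc at speed at most $\beta+O(r)$. Hence, almost everywhere,

$$\dot W\ge|G_{c_r}|^2-\beta L-O(r).$$

For $x\in Z$, let $u$ be the direction of the least element of $\partial c(x)$. Then $g\cdot u>\sigma_0$ for all $g\in\partial c(x)$. By upper semicontinuity of $\partial c$, the field increases along $u$ at rate at least $\sigma_0/2$ near $x$. By compactness, (5) applies with $\delta=\sigma_0/2$ to every half-turn starting in $Z$, once $\omega$ is large. The increase of $W$ is at least

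$$\frac1\nu\Big(\frac{\sigma_0^3}{64L}-\pi\beta L-O(r)\Big).$$

This proves the claim in case (c). When $\alpha\to0$, it proves the claim for every fixed $\sigma_0>0$, which gives the last assertion of the theorem.

*Step III: Cases (a) and (b).* Suppose the claim fails along half-turns with $r_j\to0$ and initial centers $X_j\to x\in Z$. Along a subsequence, the fields $(c(X_j+r_jy)-c(X_j))/r_j$ converge locally uniformly to a function $h$. The curves $(X-X_j)/r_j$ converge to a solution of (4), along which $\bar h$ has nonpositive increment over the half-turn.

If $h$ is affine, its gradient $g$ belongs to $\partial c(x)$ and is nonzero. The increment is $\beta^{-1}\int|Pg|^2d\phi>0$, a contradiction. This settles (a).

Otherwise, $h$ is the minimum of two affine functions, whose gradients are the endpoints of the segment $\partial c(x)$. Dividing $h$ and $\alpha$ by $L$, we may assume $L=1$. Let $g_0$ be the least element of the segment, $\sigma=|g_0|\le1$, and $m$ a unit vector along the segment. Up to a translation and a constant,

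$$h=g_0\cdot y+k(s),\qquad s=m\cdot y,$$

where $k$ is linear on each half-line and $2\ge k'(0^-)\ge0\ge k'(0^+)\ge-2$.

Put $\rho=|Pm|$ and $f(\tau)=\frac2\pi\sqrt{1-\tau^2}$, and define

$$F(\xi)=\int_{-1}^1k'(\xi+\tau)f(\tau)\,d\tau,\qquad H(\xi)=\int_{-1}^1\tau\,k'(\xi+\tau)f(\tau)\,d\tau .\tag{6}$$

The disc mean of $k$ is $\int k(s+\rho\tau)f(\tau)\,d\tau$. Thus, for $\rho>0$,

$$G_h=P\big(g_0+F(s/\rho)\,m\big),\qquad \bar h'=|G_h|^2/\beta+\rho'H(s/\rho).$$

The monotone function $F$ has a zero $\xi_0$. Its derivative is supported in $[-1,1]$, and $dH=-\xi\,dF$. Consequently,

$$|H(s/\rho)-H(\xi_0)|\le|F(s/\rho)|\le\min\{2,\ (|G_h|+\sigma)/\rho\}.$$

After a shift of phase, $\rho^2=1-\chi^2\cos^2\phi$ for some $\chi\in[0,1]$. So $\int\rho'd\phi=0$, $|\rho'|\le1$, and $\rho$ has two monotone arcs per period.

Let $\mathcal E=\int|G_h|^2d\phi$, which is at least $\sigma^3/8$ by (5). Splitting the integral at $\rho=\sigma$ and using Cauchy–Schwarz gives

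$$\Big|\int\rho'H\,d\phi\Big|\le4\sigma+2\sigma\log\frac1\sigma+\sqrt{\frac{2\mathcal E}{\sigma}}\le\frac{36\,\mathcal E}{\sigma^2}\Big(1+\log\frac1\sigma\Big).$$

Since $\sigma>12\sqrt{\alpha\log(2+1/\alpha)}\ge\sqrt\alpha$, we have $1+\log(1/\sigma)\le2\log(2+1/\alpha)$. The last bound is therefore less than $\mathcal E/\beta$. The increment of $\bar h$ is positive, again a contradiction. ∎

## IV. Ratchet Drift along a Crease

Let $u$ be a unit vector, $\Pi$ an orthogonal projection with $\Pi u=0$, and $k=k\circ\Pi$ a Lipschitz function. Write $w=u\cdot y$, and consider (4) with $h=k-\delta w$ on $[-\pi/2,\pi/2]$.

We call $(k,S_0)$ a *ratchet against the slope $\delta$* if there is a nonempty compact set $B\subset\operatorname{range}\Pi$ with the following property: whenever $\Pi y$ starts in $B$, it ends in the relative interior of $B$, and $w$ has positive increment.

**Lemma 4.1.** *Fix $\alpha$ and a ratchet against $\delta$. Let $o_r\to\delta u$ as $r\to0$, and let*

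$$c(p)=r\,k\big((p-o_r)/r\big)-|p|^2/2 .$$

*There are $t_1,v>0$ such that, for all small $r$, some solution of (1) with initial roll axis $S_0e_1$ and $p(0)=o_r+O(r)$ satisfies*

$$\Pi(p(t)-o_r)=O(r),\qquad u\cdot(p(t)-o_r)\ge vt-O(r),\qquad 0\le t\le t_1 .$$

*Proof.* Take $X(0)\in o_r+rB$ and $S(0)=S_0\exp(-\frac\pi2\hat e_1)$. The quadratic term contributes $-PX$ to (2). On $[0,t_1]$, both $X$ and $Q$ change by $O(t_1)$. Hence $y=(X-o_r)/r$ satisfies (4) with an additive error $O(t_1)+o(1)$.

The right side of (4) is periodic, Lipschitz, and depends on $y$ only through $\Pi y$. By compactness and Grönwall's inequality, a sufficiently small error preserves the return to $B$ and a fixed positive increment of $w$. Fix $t_1$ accordingly and iterate over half-turns, each of duration $\pi r/\beta$. ∎

Now fix a unit vector $m$ and consider

$$c(p)=\min\{2\,m\cdot p,\ -m\cdot p\}-|p|^2/2 .\tag{7}$$

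This minimum of two quadratics is strongly concave. It satisfies Assumption 3.1 with $p^*=0$ and $\kappa=1/2$.

**Theorem 4.1.** *Fix any $\alpha>0$, and let $c$ be given by (7).*

*(i) For every unit vector $a\ne\pm m$, there is $d>0$ such that, for all large $\omega$, some solution starting within $O(r)$ of the source with roll axis $a$ leaves the ball $|p|\le d$.*

*(ii) There are $\delta_\alpha,T>0$ and solutions starting within $O(r)$ of the source such that*

$$\liminf_{\omega\to\infty}|p(t)|\ge\delta_\alpha\qquad\text{for every fixed }t\ge T .$$

*For small $\alpha$, one may take $\delta_\alpha\ge c_0\sqrt{\alpha\log(1/\alpha)}$ with an absolute constant $c_0>0$. In particular, no $\mathcal K_\varepsilon$ with $\varepsilon<\delta_\alpha^2/2$ is practically stable or attracts any $\mathcal K_D$ with $D>0$.*

*Proof.* Let $k(s)=\min\{2s,-s\}$, $s=m\cdot y$, and $\Pi=mm^\top$. The function $F$ in (6) decreases from $2$ to $-1$, has negative derivative on $(-1,1)$, and satisfies $F(0)=1/2$. Its zero $\xi_0$ lies in $(0,1)$.

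*Step I: A ratchet for every gain.* Write $m=(m\cdot a)a+\chi e$, with $e\perp a$ a unit vector and $\chi>0$. Put $u=e\times a$ and $S_0=[a,u,e]$. For $\delta=0$, system (4) gives

$$\beta s'=\rho^2F(\xi),\qquad \beta\chi\,w'=\rho\rho'F(\xi),\qquad \xi=s/\rho,\qquad \rho^2=1-\chi^2\cos^2\phi .$$

The half-turn map for $s$ sends $[0,1]$ into its interior, so there is a positive periodic solution. By Rolle's theorem on $(0,\pi)$, this solution has $\xi=\xi_0$ at a phase where $\rho>0$. Its multiplier $\exp\big(\beta^{-1}\int\rho F'(\xi)\,d\phi\big)$ is thus less than one. A small interval $B$ around its initial value is mapped into its own interior.

Define $J(\xi)=\int_{\xi_0}^{\xi}F'(\tau)\tau^{-2}d\tau$ for $\xi>0$. It has the sign of $F(\xi)$ and is constant for $\xi\ge1$. Since $s=\rho\xi$,

$$\tfrac12\big(\rho^2F(\xi)-s^2J(\xi)\big)'=\rho\rho'F(\xi)-ss'J(\xi).$$

Integration along the periodic solution yields

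$$\beta\chi\int w'\,d\phi=\frac1\beta\int s\,\rho^2F(\xi)J(\xi)\,d\phi>0 .$$

The inequality is strict because $\xi\equiv\xi_0$ would make $s$, and hence $\rho$, constant. After shrinking $B$, we have a ratchet against all sufficiently small slopes. Lemma 4.1 with $o_r=0$ proves (i).

*Step II: Its strength for small gain.* From now on take $a=a_0\perp m$, so that $\rho=|\sin\phi|$. With a slope $\delta$,

$$\beta s'=\rho^2F(s/\rho)-\delta\sin\phi\cos\phi,\qquad w'=\cot\phi\;s',\qquad \beta|w'|\le2\rho+\delta .$$

Let $0\le\delta\le\delta_\alpha=c_1\sqrt{\beta\log(1/\beta)}$, with $\beta$ so small that $\delta_\alpha\ge\sqrt\beta$. Choose $\xi_1\in(0,1)$ with $F(\xi_1)=1/4$. Set $B=[\xi_1,1]$ and $\rho_0=8\delta_\alpha$. In this step, $C$ denotes absolute constants.

Suppose $\rho\ge\rho_0$. If $s\le\xi_1\rho$, then $s'\ge\rho^2/(8\beta)\ge8$. If $s\ge\rho$, then $s'\le-\rho^2/(8\beta)$. Thus the band $\xi_1\rho\le s\le\rho$ is strictly invariant at these phases, and the distance to it decreases at rate at least $\rho^2/(16\beta)$.

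A solution from $B$ stays in the band until $\rho$ falls to $\rho_0$. While $\rho\le\rho_0$, we have $|s|\le C\rho_0^3/\beta$. The solution is therefore back in the band when $\rho$ rises to $\rho_1=C\rho_0$, and it ends in the interior of $B$.

The phases with $\rho\le\rho_1$ change $w$ by at most $C\delta_\alpha^2/\beta$. On the other phases, integration by parts gives

$$\int\cot\phi\,ds\ \ge\ -2+\int\frac{s}{\rho^2}\,d\phi\ \ge\ -2+2\xi_1\log\frac1{\rho_1}.$$

The total increment is at least $(\xi_1-Cc_1^2-o(1))\log(1/\beta)$ as $\beta\to0$. This is positive for a small absolute constant $c_1$.

For the remaining values of $\alpha$, take $\delta_\alpha$ from Step I. In either case, one interval $B$ gives a ratchet against every $\delta\in[0,\delta_\alpha]$.

*Step III: The roll axis stays fixed.* Start as in Lemma 4.1 with $o_r=0$, and fix any finite time horizon. Constants may now depend on $\alpha$ and on this horizon. Since $|\dot X|\le|X|+3$, the center is bounded. We work while $|a-a_0|$ is below a small constant, and show that this restriction is never reached.

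Let $s=m\cdot X/r$, and let $s_j$ be its value at time $j\pi/\nu$. If $|s_j|$ is large, Remark 1 gives

$$s_{j+1}-s_j=\frac{\pi}{2\beta}\,m^\top(I+aa^\top)\big(k'(s_j)m-X\big)+O(r).$$

This has the sign opposite to $s_j$, so $s=O(1)$.

On two consecutive half-turns, we may freeze $Q$ and the term $X$ with error $O(r)$. On both, $s$ then obeys the same equation $\beta s'=\rho^2F(s/\rho)-m^\top PX$, whose right side is nonincreasing in $s$. Hence $d_j=s_{j+1}-s_j$ satisfies

$$d_{j+1}=\vartheta_jd_j+O(r),\qquad 0\le\vartheta_j\le1,$$

and $|s(t+\pi/\nu)-s(t)|\le|d_j|+O(r)$ on the $j$th half-turn.

On a block of $N=\lceil r^{-1/2}\rceil$ indices, $d_j$ is within $O(Nr)$ of a sequence of constant sign. Thus, on each block,

$$\sum|d_j|\le\Big|\sum d_j\Big|+O(N^2r)=O(1).$$

By (2), $\dot a=\varpi_3b-\varpi_2n$. The quadratic part of $c$ contributes nothing to the integral in (3). That integral is therefore a Lipschitz function of $(s,a,b)$, and the substitution $\theta\mapsto\pi-\theta$ shows that it is even in $b$.

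After a half-turn, $b$ and $n$ are reversed up to $O(r)$. Consequently, half-turns $j$ and $j+1$ together change $a$ by $O(r|d_j|+r^2)$. Summing over the $O(r^{-1/2})$ blocks gives $a=a_0+O(\sqrt r)$ on the whole horizon.

*Step IV: Persistence of the drift.* We now have $a_0\cdot\dot X=-a_0\cdot X+o(1)$. Hence $X=\delta u+o(1)$, where $\delta=u\cdot X$. Measure $\phi$ by the actual angle of $b$ about $a_0$, so that $\dot\phi=\nu(1+o(1))$. Each half-turn follows the system of Step II, at the current $\delta$, with error $o(1)$.

For $\delta\in[0,\delta_\alpha]$, the half-turn map is increasing and nonexpansive, and maps $B$ into its interior. A point outside $B$ therefore moves toward $B$ by a fixed amount and cannot jump over it. Since $s=O(1)$, it enters $B$ within a bounded number of half-turns.

From then on, $u\cdot X$ increases until it exceeds $\delta_\alpha$, at a mean rate bounded below independently of the horizon. Thus it reaches $\delta_\alpha$ by a fixed time $T$, and afterwards falls below $\delta_\alpha$ by at most $o(1)$. Finally, $\Delta(p)\ge|p|^2/2$. ∎

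**Corollary 4.1.** *Let $\alpha(\omega)$ be bounded, with $\alpha\sqrt\omega\to\infty$. The source is practically stable for every field satisfying Assumption 3.1 if and only if $\alpha(\omega)\to0$.*

*Proof.* Sufficiency is part of Theorem 3.1. Otherwise, take a sequence of frequencies along which $\alpha\to\alpha_*>0$. The difference $\alpha-\alpha_*$ is one more $o(1)$ error in Lemma 4.1, so Step I above applies to (7). ∎

**Remark 2.** At frozen $y$, the drift $\rho\rho'F(s/\rho)$ is odd in $\phi$. A second averaging would thus predict no motion along $u$, even with the disc smoothing retained exactly. The drift comes from the lag of $s$ behind the turning plane.

**Remark 3.** The example also limits the smooth theory. Mollifying $k$ at a small fixed scale preserves the ratchet. The resulting fields $rk(m\cdot p/r)-|p|^2/2$ satisfy the assumptions of [1] with $\kappa=1/2$. Their Hessians are $O(\sqrt\omega)$, and their sources lie within $O(r)$ of the origin. By Lemma 4.1, at fixed $\alpha$ and fixed small tolerance, the frequency threshold in [1] must grow at least quadratically with the Hessian bound.

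## V. A Worst-Case Lipschitz Field

The crease advances the vehicle by order $r\log(1/\alpha)$ per half-turn. We now construct a field that advances it by order $r\alpha^{-1/3}$. A shallow valley produces a long sideways stroke, and small steps prevent slipping while the plane is nearly aligned with the slope.

**Theorem 5.1.** *There are absolute constants $c_0,L_0,\alpha_0>0$ with the following property. For each $\alpha\in(0,\alpha_0)$, some field satisfies Assumption 3.1 with $\kappa=4$, is $L_0$-Lipschitz on an open ball containing $\mathcal K_1$, and has no practically stable set $\mathcal K_\varepsilon$ with $\varepsilon\le c_0\alpha^{2/3}$.*

*Proof.* We choose a small absolute constant $\lambda$, and then take $\beta$ small. Constants $C$ depend on neither. Put $\gamma=\lambda\beta^{1/3}$ and $\delta_0=\lambda^3\gamma/8$, and let $0\le\delta\le\delta_0$.

*Step I: The local field.* Let $u\perp m$ be unit vectors, and complete the frame

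$$S_0=\big[(u+m)/\sqrt2,\ (u-m)/\sqrt2,\ e\big]\in\mathrm{SO}(3).$$

Write $y=wu+qm+se$, and let $\Pi=I-uu^\top$.

Let $U$ have period $8$, with $U(0)=0$. Its slope is $+1$ on intervals of length $\lambda^3\gamma$ centered on $8\mathbb Z$, is $-1$ on such intervals centered on $8\mathbb Z+4$, and is zero elsewhere. On the box $|q|\le2$, $|s|\le1/\gamma$, define

$$k=-8-\tfrac12q^2+\gamma s\big(\tfrac14-q^2\big)-\tfrac12\gamma^2s^2+U(s).$$

Extend $k$ by projecting onto the box and multiplying by $(1-\text{distance to the box})_+$. Then $-16\le k\le0$, the function is $C$-Lipschitz, and it vanishes for $|\Pi y|\ge2/\gamma$.

Let $\rho=|\sin\phi|$. The normal is $n=\cos\phi\,e-\sin\phi\,(u-m)/\sqrt2$, so

$$P_{mm}=1-\tfrac12\rho^2,\qquad P_{mu}=\tfrac12\rho^2,\qquad P_{ee}=\rho^2,\qquad P_{eu}=-P_{me}=\tfrac1{\sqrt2}\sin\phi\cos\phi .$$

The unit disc has covariance $P/4$. While its projection lies in the box and $\rho>0$, system (4) reads $\beta y'=Pg$, where

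$$g_u=-\delta,\qquad g_m=-(1+2\gamma s)q-\tfrac12\gamma P_{me},\qquad g_e=\gamma\big(\tfrac18\rho^2-q^2-\gamma s\big)+V .$$

Here $V=\int U'(s+\rho\tau)f(\tau)\,d\tau$, so $|V|\le\lambda^3\gamma/\rho$. If $\rho\ge\gamma$ and $s$ is within $\rho/4$ of the center of a step, then $V$ has the sign of that step and $|V|\ge\lambda^3\gamma/(2\rho)$.

*Step II: Reduction to one coordinate.* We work while $|\gamma s|\le1/4$; Step III shows that this bound persists. At $|q|=12\gamma$, the restoring term in $\beta q'$ has magnitude at least $3\gamma$, and the other terms total less than $3\gamma$. Thus $|q|\le12\gamma$ is strictly invariant. In that region, $|s'|\le C\gamma\rho/\beta$.

Define

$$\tilde s=s-qP_{me}/P_{mm},\qquad \Lambda=\rho^2/8-\gamma\tilde s .$$

Then $|\tilde s-s|\le17\gamma\rho\le\rho/4$. The term $g_m$ cancels from $\tilde s'$, leaving

$$\tilde s'=\frac{\gamma\rho^2}{2\beta P_{mm}}\Big(\Lambda+\frac V\gamma+\mathcal R\Big),\qquad |\mathcal R|\le\frac{\sqrt2\,\delta}{\gamma\rho}+C\gamma^2+\frac{C\beta}{\rho^2}.$$

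For $\rho\ge\gamma$ and small $\beta$, we have $|\mathcal R|\le\lambda^3/(4\rho)$. Three facts follow.

- **F1.** If $\rho\ge\lambda$ and $|\Lambda|\ge2\lambda^2$, then $|\Lambda|$ decreases at rate at least $1$. This uses $\gamma^2/\beta\to\infty$.
- **F2.** If $\rho\ge\gamma$, then $\tilde s$ can pass a point of $8\mathbb Z+4$ upward only when $\Lambda\ge\lambda^3/(4\rho)$. It can pass a point of $8\mathbb Z$ downward only when $\Lambda\le-\lambda^3/(4\rho)$.
- **F3.** While $\rho\le\gamma$, the coordinate $\tilde s$ changes by at most $C\gamma^3/\beta+C\gamma^2\le1$.

*Step III: The stroke.* Start at $\phi=-\pi/2$ in

$$B=\{|q|\le12\gamma,\ |\tfrac18-\gamma s|\le2\lambda^2\}.$$

By F1, $|\gamma\tilde s|\le3\lambda^2$ when $\rho$ falls to $\lambda$. If this bound is exceeded while $\rho\le\lambda$, then $\Lambda$ and $\tilde s$ have opposite signs. By F2 and F3, $\tilde s$ can then move outward by at most $17$. Hence $|\Lambda|<5\lambda^2$ while $\rho\le\lambda$.

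Afterwards, F1 returns the solution to the interior of $B$. Throughout the half-turn,

$$|\gamma s-\rho^2/8|\le6\lambda^2,\tag{8}$$

which justifies the restriction in Step II.

For $\gamma\le\rho\le\lambda/20$, both passages in F2 are impossible. Together with F3 and the bound on $s'$, this gives

$$|s(\phi)-s(0)|\le\min\{10,\ C\gamma\phi^2/\beta\}\qquad\text{for }\rho\le\lambda/20.\tag{9}$$

Since $n\cdot y'=0$, we have $(w-q)'=\sqrt2\cot\phi\,s'$. Integrating by parts, the increment of $w-q$ equals

$$\sqrt2\int_{-\pi/2}^{\pi/2}\frac{s(\phi)-s(0)}{\sin^2\phi}\,d\phi .$$

By (8), the part of the integral with $\rho\ge\lambda/20$ is at least $(\pi/8-C\lambda)/\gamma$. By (9), the rest has magnitude at most $C\sqrt{\gamma/\beta}=C\lambda^{3/2}/\gamma$. Since $|q|\le12\gamma$, the increment of $w$ is positive for small $\lambda$. Thus $(k,S_0)$ is a ratchet against every $\delta\in[0,\delta_0]$.

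*Step IV: One field for a sequence of frequencies.* Let $\ell_j=2^{-j}$, $r_j=\ell_j^3$, and $\psi(\tau)=\min\{1,(\tau-1)_+\}$. For large $j_0$, define

$$c(p)=-\frac{|p|^2}2+\sum_{j\ge j_0}\psi\Big(\frac{u\cdot p}{\ell_j}\Big)\,r_j\,k\Big(\frac{p-\ell_jm}{r_j}\Big).$$

The $j$th term is supported in the half-tube $u\cdot p\ge\ell_j$, $|\Pi p-\ell_jm|\le\ell_j/8$. These tubes are disjoint. The sum is therefore $C$-Lipschitz, nonpositive, and nonincreasing along $u$. It follows that $p^*=0$, $\Delta\ge|p|^2/2$, and $\sigma(p)\ge u\cdot p$.

On the closure of the union of the tubes, $\Delta\le|p|^2\le4(u\cdot p)^2\le4\sigma^2$. Elsewhere, $c=-|p|^2/2$ locally. So Assumption 3.1 holds with $\kappa=4$. The ball $|p|<2$ contains $\mathcal K_1$, and $c$ has an absolute Lipschitz constant on it.

Given $\varepsilon\le\delta_0^2/2$, put $\delta=\sqrt{2\varepsilon}$. Apply Lemma 4.1 with $r=r_j$ and $o_r=(\delta+3\ell_j)u+\ell_jm$. For large $j$, its solution stays in the $j$th tube, in the part where $\psi=1$. There the field of the lemma agrees with $c$.

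The initial positions converge to $\delta u\in\mathcal K_\varepsilon$, whereas

$$\liminf_{j\to\infty}\Delta(p(t_1))\ge\tfrac12(\delta+vt_1)^2>\varepsilon .$$

Hence $\mathcal K_\varepsilon$ is not practically stable. Since $\delta_0=\lambda^4(2\alpha)^{1/3}/8$, the theorem follows. ∎

## VI. Conclusion

The practical stability theorem of [1] extends to $C^1$ fields, but at fixed roll gain it does not extend to strongly concave fields with one crease. Under Assumption 3.1, the worst-case deficit for small gain has order $\alpha\log(1/\alpha)$ for minima of two $C^1$ fields and $\alpha^{2/3}$ for locally Lipschitz fields. A roll amplitude that tends to infinity more slowly than $\sqrt\omega$ removes the deficit.

Two questions remain open. For general concave fields, our results place the worst case between these two orders. Also, our lower bounds let $\omega\to\infty$ on fixed time intervals, which suffices to refute practical stability but does not determine the behavior as $t\to\infty$ at one fixed frequency.
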